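\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mT}{\mathcal{T}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Lam}{\widetilde{\Lambda}}
\newcommand{\oN}{\overline{N}}
\newcommand{\oj}{\overline{j}}
\newcommand{\ot}{\overline{t}}
\newcommand{\fweI}{\mbox{$k_1$-FWER$_1$}}
\newcommand{\fweII}{\mbox{$k_2$-FWER$_2$}}
\newcommand{\gfdp}{\mbox{$\gamma_1$-FDP}}
\newcommand{\gfnp}{\mbox{$\gamma_2$-FNP}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{{\bf\Large A Short Proof of Generalized Error Rate Control for Sequential Multiple Hypothesis Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartroff (2018) showed that sequential stepdown and stepup procedures can control both the type~I and type~II versions of $\gamma$-FDP, or of $k$-FWER, under any dependence between data streams. The original proof uses two lemmas and a separate argument for each of the four pairings of a procedure with an error rate. We give one short argument that yields all four results, with the same constants and under the same hypotheses, as well as their rejective versions. Each stream is summarized by the most extreme rejection boundary it reaches and is given a corresponding weight. Whenever an error occurs, the weights of the first few true null hypotheses rejected add up to at least one. Taking expectations finishes the proof.
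\end{abstract}

\section{Introduction and Summary}\label{sec:intro}

When many hypotheses are tested together, guarding against even one false rejection is often too costly. Two common relaxations are the $k$-FWER \citep{Hommel88,Lehmann05}, which is the chance of $k$ or more false rejections, and the $\gamma$-FDP \citep{Lehmann05}, which is the chance that more than a fraction $\gamma$ of the rejections are false. For fixed samples, \citet{Lehmann05} and \citet{Romano06a,Romano06b} found stepdown and stepup procedures that control these rates under arbitrary dependence. Following work on the familywise error rate by \citet{Bartroff10} and \citet{Bartroff14}, \citet{Bartroff18} carried these procedures over to data streams that are observed sequentially and stopped at different times. He showed that the type~I and type~II error rates can then be controlled together.

Bartroff's proof starts from a sequential form of an inequality of \citet{Hommel83} and \citet[Lemma~3.1]{Lehmann05}. Each of the four error events is then embedded in a union of events to which that inequality applies. For stepdown FDP control this means locating the first rejection at which the running FDP exceeds $\gamma$ and bounding several random indices attached to it. For stepup FDP control it takes a second lemma, a collapsing of the union, and a term-by-term comparison of two sums.

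In the fixed sample setting, \citet{Dohler14} put the four results in a common matrix form, while relying on the earlier proofs. The simplest proofs we know of the Romano--Shaikh bounds, and the closest to ours, are those of \citet[Theorems~3.5 and~3.6]{Guo14}. They bound the indicator of an error by a sum of weights over the true null hypotheses, as we will. They reach this bound by two different routes, each with its own lemma. The stepdown route splits according to the number of correct rejections and sums by parts, and the stepup route passes through an auxiliary stepup test on the null $p$-values.

This paper gives a single direct argument for both procedures and both error rates, in the sequential setting. The simplification comes from listing the rejections in order and keeping only the first $u$ true null hypotheses on the list, for a \emph{nonrandom} number $u$. The bound by a sum of weights can then be read off at once. No first exceedance, auxiliary test, or inequality for order statistics is needed, and the stepdown and stepup cases differ only in the value of $u$. The argument is complete in Section~\ref{sec:core}. Section~\ref{sec:const} only checks that it gives Bartroff's constants.

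Several ingredients are borrowed. Our bound on the boundary reached by a rejected stream is a sequential form of the self-consistency condition of \citet{Blanchard08}, and its stepdown version is used as in the proofs of \citet{Holm79} and \citet{Lehmann05}. Harmonic weights appear in \citet{Benjamini01} and, in connection with Hommel's inequality, in \citet{Vovk22}. The function $h$ below is the denominator in the stepup constants of \citet{Romano06b}. Comparing the number of false rejections with a general function of the number of rejections follows \citet{Meskaldji11}. Summarizing a stream by its maximum is the usual way to form a sequential $p$-value; see \citet{Tavyrikov26} for a recent application to the FDP.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:procs} states the procedures, Bartroff's theorems, and the bound that implies them, and Section~\ref{sec:rej} covers the rejective versions. Section~\ref{sec:conc} contains a brief discussion. The proofs are in Section~\ref{sec:proofs} and use no outside results.

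\section{Setup}\label{sec:setup}

\subsection{Data Streams, Hypotheses, and Error Metrics}

Write $[J]=\{1,\ldots,J\}$, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, and $x^+=x\vee0$. For each $j\in[J]$ there is a data stream $X_1^{(j)},X_2^{(j)},\ldots$ whose law is governed by a parameter $\theta^{(j)}$, together with disjoint null and alternative hypotheses $H^{(j)}$ and $G^{(j)}$. Nothing is assumed about dependence within or between streams. For $\theta=(\theta^{(1)},\ldots,\theta^{(J)})$ let
\[
\mT(\theta)=\{j:\theta^{(j)}\in H^{(j)}\},\qquad \mF(\theta)=\{j:\theta^{(j)}\in G^{(j)}\}.
\]
These two sets need not exhaust $[J]$.

Let $R$ be the number of null hypotheses that a procedure ever rejects, and $V$ the number of these with index in $\mT(\theta)$. Let $R'$ be the number it ever accepts, and $V'$ the number of these with index in $\mF(\theta)$. For $\gamma_1,\gamma_2\in[0,1)$ and $k_1,k_2\in[J]$, the error rates are
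\begin{align*}
\gfdp(\theta)&=P_\theta(V>\gamma_1R), & \fweI(\theta)&=P_\theta(V\ge k_1),\\
\gfnp(\theta)&=P_\theta(V'>\gamma_2R'), & \fweII(\theta)&=P_\theta(V'\ge k_2).
\end{align*}

\subsection{Test Statistics and Critical Values}\label{sec:stats}

A procedure is specified by step values $0\le\alpha_1\le\cdots\le\alpha_J\le1$ and $0\le\beta_1\le\cdots\le\beta_J\le1$, and we put $\alpha_0=0$. Stream $j$ has a test statistic $\Lam^{(j)}(n)$ computed from its first $n$ observations. As in \citet[Section~2.2]{Bartroff18}, the statistics have been standardized by increasing transformations so that they share critical values
\[
a_1\le\cdots\le a_J\le b_J\le\cdots\le b_1 .
\]
The only probabilistic assumption is that, for all $j,w\in[J]$,
\begin{align}
P_{\theta^{(j)}}\bigl(\exists n:\ \Lam^{(j)}(n)\ge b_w,\ \Lam^{(j)}(n')>a_1\ \forall n'<n\bigr)&\le\alpha_w\quad\mbox{if }\theta^{(j)}\in H^{(j)},\label{typeI}\\
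P_{\theta^{(j)}}\bigl(\exists n:\ \Lam^{(j)}(n)\le a_w,\ \Lam^{(j)}(n')<b_1\ \forall n'<n\bigr)&\le\beta_w\quad\mbox{if }\theta^{(j)}\in G^{(j)}.\label{typeII}
\end{align}
These events concern the whole stream, including observations that a procedure may never collect.

\section{Control of Type~I and II Generalized Error Rates}\label{sec:procs}

Call a stream \emph{active} until its null hypothesis is rejected or accepted. At each time $n=1,2,\ldots$, every active stream is observed. Let $r$ and $c$ be the numbers of rejections and acceptances made before time $n$. Let $Y_1\ge\cdots\ge Y_L$ be the active statistics at time $n$, with ties ordered arbitrarily. Both procedures reject the null hypotheses belonging to the $m$ largest of these statistics and accept those belonging to the $m'$ smallest. The numbers $m$ and $m'$ are defined below, with $\max\emptyset=0$. Sampling goes on while any stream is active. Bartroff's ``stages'' end at the times when $m+m'>0$.

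\begin{remark}
No hypothesis can be both rejected and accepted if $a_J<b_J$. If $a_J=b_J$, a statistic equal to this common value may qualify for both decisions. The proofs remain valid with such a hypothesis counted under both.
\end{remark}

Throughout this section $\alpha,\beta\in(0,1)$, and $\delta=(\delta_w)_{w\in[J]}$ and $\eta=(\eta_w)_{w\in[J]}$ are nondecreasing sequences in $[0,1]$. The normalizing constants $D_i$ are taken to be positive, so that the step values are defined. Each theorem assumes \eqref{typeI}--\eqref{typeII} for the step values it names, and its conclusion holds for every $\theta$ and any dependence between the streams. Theorems~\ref{thm:DP}--\ref{thm:Uk} are those of \citet{Bartroff18}, numbered as in the arXiv version.

\subsection{Stepdown Procedures}

The \textbf{sequential stepdown procedure} uses
\begin{align*}
m&=\max\{i\in[L]: Y_\ell\ge b_{r+\ell}\mbox{ for all }\ell\le i\},\\
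m'&=\max\{i\in[L]: Y_{L+1-\ell}\le a_{c+\ell}\mbox{ for all }\ell\le i\}.
\end{align*}
For $v\in[J]$, $\gamma\in[0,1)$, and integers $t\ge1$, put
\[
\oj(t)=\min\{J,\ J+t-v,\ \lceil t/\gamma\rceil-1\},\qquad
\ot=\min\left\{\lfloor\gamma J\rfloor+1,\ v,\ \left\lfloor\frac{\gamma(J-v)}{1-\gamma}\right\rfloor+1\right\},
\]
where $\lceil t/0\rceil=\infty$. With $\oj(0)=0$ and $\delta_0=0$, let
\[
S_1(v,\gamma,\delta)=v\sum_{t=1}^{\ot}\frac{\delta_{\oj(t)}-\delta_{\oj(t-1)}}{t},\qquad D_1(\gamma,\delta)=\max_{v\in[J]}S_1(v,\gamma,\delta).
\]

\begin{theorem}\label{thm:DP}
With $\alpha_w=\alpha\delta_w/D_1(\gamma_1,\delta)$ and $\beta_w=\beta\eta_w/D_1(\gamma_2,\eta)$, the sequential stepdown procedure has $\gfdp(\theta)\le\alpha$ and $\gfnp(\theta)\le\beta$.
\end{theorem}

\begin{theorem}\label{thm:Dk}
With $\alpha_w=k_1\alpha/(J-(w-k_1)^+)$ and $\beta_w=k_2\beta/(J-(w-k_2)^+)$, the sequential stepdown procedure has $\fweI(\theta)\le\alpha$ and $\fweII(\theta)\le\beta$.
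\end{theorem}

\subsection{Stepup Procedures}

The \textbf{sequential stepup procedure} uses
\[
m=\max\{i\in[L]: Y_i\ge b_{r+i}\},\qquad m'=\max\{i\in[L]: Y_{L+1-i}\le a_{c+i}\}.
\]
Define
\begin{align*}
S_2(v,\gamma,\delta)&=v\delta_1+v\sum_{\substack{v-J+1<s\le v\\ \lfloor\gamma(J-v+s)\rfloor+1\le v}}\frac{\delta_{J-v+s}-\delta_{J-v+s-1}}{s\vee(\lfloor\gamma(J-v+s)\rfloor+1)},\\
S_3(v,k,\delta)&=\frac{v\delta_{J-v+k}}{k}+v\sum_{k<s\le v}\frac{\delta_{J-v+s}-\delta_{J-v+s-1}}{s},
\end{align*}
and let $D_2(\gamma,\delta)=\max_{v\in[J]}S_2(v,\gamma,\delta)$ and $D_3(k,\delta)=\max_{k\le v\le J}S_3(v,k,\delta)$.

\begin{theorem}\label{thm:UP}
With $\alpha_w=\alpha\delta_w/D_2(\gamma_1,\delta)$ and $\beta_w=\beta\eta_w/D_2(\gamma_2,\eta)$, the sequential stepup procedure has $\gfdp(\theta)\le\alpha$ and $\gfnp(\theta)\le\beta$.
\end{theorem}

\begin{theorem}\label{thm:Uk}
With $\alpha_w=\alpha\delta_w/D_3(k_1,\delta)$ and $\beta_w=\beta\eta_w/D_3(k_2,\eta)$, the sequential stepup procedure has $\fweI(\theta)\le\alpha$ and $\fweII(\theta)\le\beta$.
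\end{theorem}

\subsection{A Bound Common to Both Procedures}

Both type~I error events have the form $\{V\ge q(R)\}$, with $q(w)=\lfloor\gamma_1w\rfloor+1$ for the FDP and $q(w)=k_1$ for the $k$-FWER. All four theorems follow from the next bound.

\begin{theorem}\label{thm:main}
Let $q:\{0,\ldots,J\}\to\{1,2,\ldots\}$ be nondecreasing, and suppose \eqref{typeI} holds. Fix $\theta$ with $v=|\mT(\theta)|\ge1$, and put
\[
f=J-v,\qquad h(w)=q(w)\vee(w-f).
\]
For the stepup procedure let $u=v$. For the stepdown procedure let $u\in[v]$ satisfy
\begin{equation}\label{cap}
u=v\quad\mbox{or}\quad q(f+u)\le u.
\end{equation}
Then
\begin{equation}\label{main}
P_\theta(V\ge q(R))\le B(u):=v\sum_{w\in[J]:\ h(w)\le u}\frac{\alpha_w-\alpha_{w-1}}{h(w)}.
\end{equation}
\end{theorem}

\begin{remark}
An error with $w$ rejections involves at least $h(w)$ true null hypotheses. The inequality in \eqref{cap} says that $u$ false rejections make an error even if all $f$ other hypotheses are rejected too.
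\end{remark}

\section{Rejective Versions of the Procedures}\label{sec:rej}

The \emph{rejective} procedures use the same rules for $m$ but make no early acceptances. They stop by a fixed time $\oN$ and accept whatever has not been rejected by then. Assumptions \eqref{typeI}--\eqref{typeII} are replaced by
\begin{equation}\label{typeI.rej}
P_{\theta^{(j)}}\bigl(\exists n\le\oN:\ \Lam^{(j)}(n)\ge b_w\bigr)\le\alpha_w\quad\mbox{if }\theta^{(j)}\in H^{(j)},\qquad j,w\in[J].
\end{equation}
The following contains Theorems~4.1 and~4.2 of \citet{Bartroff18}, which are stated there without proof.

\begin{theorem}\label{thm:rej}
Under \eqref{typeI.rej}, the rejective procedures satisfy \eqref{main} and the type~I conclusions of Theorems~\ref{thm:DP}--\ref{thm:Uk}.
\end{theorem}

\section{Conclusions and Discussion}\label{sec:conc}

We have not changed Bartroff's procedures or their constants, but the proof shows how the constants are related. Each stepdown bound is an initial part of the sum that gives the corresponding stepup bound. In particular $D_1\le D_2$ for every $\gamma$ and $\delta$. So, for a common $\delta$, the stepdown values for FDP control are never smaller than the stepup values, as Figure~1 of \citet{Bartroff18} shows numerically in one case.

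Other error rates only require another choice of $q$. For instance, $q(w)=k\vee(\lfloor\gamma w\rfloor+1)$ gives sequential bounds for the generalized $\gamma$-FDP of \citet{Guo14}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:core}

Write $\mT=\mT(\theta)$. Let $K_j$ be the least $w\in[J]$ for which the event in \eqref{typeI} occurs, and let $K_j=J+1$ if there is none. These events increase with $w$, so
\begin{equation}\label{K}
P_\theta(K_j\le w)\le\alpha_w\qquad\mbox{for }j\in\mT,\ w\in[J].
\end{equation}
Define the weight $g(w)=1/h(w)$ if $w\in[J]$ and $h(w)\le u$, and $g(w)=0$ otherwise. Since $h$ is nondecreasing, $g$ is nonincreasing on $[J+1]$.

\medskip\noindent\emph{Step 1: The list of rejections.} List the $R$ rejected hypotheses by time of rejection, placing larger statistics first among those rejected together. If $H^{(j)}$ is $i$th on the list, then
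\begin{equation}\label{list}
K_j\le i\quad\mbox{(stepdown)},\qquad K_j\le R\quad\mbox{(stepup)}.
\end{equation}
Indeed, at the time of rejection its statistic is at least $b_i$ in the stepdown case, and at least $b_{r+m}\ge b_R$ in the stepup case. At all earlier times it exceeded $a_1$. For if an active statistic is at most $a_1$, then it and all those ranked below it are at most every $a_w$, and both procedures accept its hypothesis at once.

\medskip\noindent\emph{Step 2: An error has total weight at least one.} Suppose $V\ge q(R)$, and put
\[
t=V\wedge u\ge1,\qquad s=R\wedge(f+t).
\]
At most $f$ entries of the list are not true null hypotheses, so the first $t$ true ones lie among the first $s$ entries. By \eqref{list}, each of them has $K_j\le s$. (In the stepup case $u=v$, so $t=V$ and $s=R$.)

Next, $h(s)\le t$. Clearly $s-f\le t$. If $t=V$, then $q(s)\le q(R)\le t$. Otherwise $t=u<V\le v$, and \eqref{cap} gives $q(s)\le q(f+u)\le t$.

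Since $h(s)\le t\le u$, each of these $t$ true null hypotheses has $g(K_j)\ge g(s)\ge1/t$. Hence, on every sample path,
\begin{equation}\label{point}
\mathbf{1}\{V\ge q(R)\}\le\sum_{j\in\mT}g(K_j).
\end{equation}

\medskip\noindent\emph{Step 3: Expectations.} For $j\in\mT$, \eqref{K} and $g(J+1)=0$ give
\begin{align*}
E_\theta\, g(K_j)&=\sum_{w=1}^J\bigl(g(w)-g(w+1)\bigr)P_\theta(K_j\le w)\\
&\le\sum_{w=1}^J\bigl(g(w)-g(w+1)\bigr)\alpha_w=\sum_{w=1}^Jg(w)(\alpha_w-\alpha_{w-1}).
\end{align*}
Taking expectations in \eqref{point} now gives \eqref{main}.\qed

\subsection{Proofs of Theorems~\ref{thm:DP}--\ref{thm:Uk}}\label{sec:const}

It is enough to prove the type~I statements. Replacing $\Lam^{(j)}$ by $-\Lam^{(j)}$ and $(a_w,b_w)$ by $(-b_w,-a_w)$, and exchanging $H^{(j)}$ with $G^{(j)}$ and $\alpha_w$ with $\beta_w$, turns acceptances into rejections and \eqref{typeII} into \eqref{typeI}. Write $k=k_1$ and $\gamma=\gamma_1$. We may assume $v\ge k$ for the $k$-FWER and $v\ge1$ for the FDP, since otherwise no error can occur. It remains to choose $u$ and evaluate $B(u)$.

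\medskip\noindent\emph{Theorems~\ref{thm:Dk} and~\ref{thm:Uk}.} Take $q\equiv k$. Then $h(w)=k$ for $w\le f+k$, and $h(f+s)=s$ for $k<s\le v$. So for $k\le u\le v$,
\[
B(u)=\frac{v\alpha_{f+k}}{k}+v\sum_{k<s\le u}\frac{\alpha_{f+s}-\alpha_{f+s-1}}{s}.
\]
In Theorem~\ref{thm:Dk}, $u=k$ satisfies \eqref{cap} and $\alpha_{f+k}=k\alpha/v$, so $B(k)=\alpha$. In Theorem~\ref{thm:Uk}, $B(v)=\alpha S_3(v,k,\delta)/D_3(k,\delta)\le\alpha$.

\medskip\noindent\emph{Theorem~\ref{thm:UP}.} Take $q(w)=\lfloor\gamma w\rfloor+1$. Here $h(1)=1$, and for $w\in[J]$ the condition $h(w)\le v$ is the same as $q(w)\le v$. Substituting $w=f+s$ in \eqref{main} gives $B(v)=\alpha S_2(v,\gamma,\delta)/D_2(\gamma,\delta)\le\alpha$.

\medskip\noindent\emph{Theorem~\ref{thm:DP}.} Take the same $q$ and $u=\ot$. If $\ot<v$, then $\ot>\gamma J$ or $\ot>\gamma f/(1-\gamma)$. Either inequality gives $\ot>\gamma(f+\ot)$, so \eqref{cap} holds. For $w\in[J]$ and integers $t\ge1$,
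\[
h(w)\le t\iff w\le f+t\mbox{ and }\gamma w<t\iff w\le\oj(t).
\]
Thus $h(w)=t$ exactly when $\oj(t-1)<w\le\oj(t)$. Grouping the terms of \eqref{main} by the value of $h$ gives
\[
B(\ot)=v\sum_{t=1}^{\ot}\frac{\alpha_{\oj(t)}-\alpha_{\oj(t-1)}}{t}=\frac{\alpha S_1(v,\gamma,\delta)}{D_1(\gamma,\delta)}\le\alpha.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:rej}}

Define $K_j$ from the event in \eqref{typeI.rej} instead of the one in \eqref{typeI}. Then \eqref{K} holds by assumption. So does \eqref{list}, because every rejection occurs by time $\oN$ and there is no lower boundary to check. Steps~2 and~3 and the evaluations of $B(u)$ use nothing else about the procedures, so they apply unchanged.\qed

\begin{thebibliography}{99}

\bibitem[Bartroff(2018)]{Bartroff18}
Bartroff, J. (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. \emph{Statistica Sinica} 28, 363--398. arXiv:1406.5933.

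\bibitem[Bartroff and Lai(2010)]{Bartroff10}
Bartroff, J. and Lai, T.~L. (2010). Multistage tests of multiple hypotheses. \emph{Communications in Statistics -- Theory and Methods} 39, 1597--1607.

\bibitem[Bartroff and Song(2014)]{Bartroff14}
Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. \emph{Journal of Statistical Planning and Inference} 153, 100--114.

\bibitem[Benjamini and Yekutieli(2001)]{Benjamini01}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29, 1165--1188.

\bibitem[Blanchard and Roquain(2008)]{Blanchard08}
Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics} 2, 963--992.

\bibitem[D\"ohler(2013)]{Dohler14}
D\"ohler, S. (2013). A sufficient criterion for control of generalised error rates in multiple testing. arXiv:1307.4394.

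\bibitem[Guo et~al.(2014)]{Guo14}
Guo, W., He, L., and Sarkar, S.~K. (2014). Further results on controlling the false discovery proportion. \emph{Annals of Statistics} 42, 1070--1101.

\bibitem[Holm(1979)]{Holm79}
Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics} 6, 65--70.

\bibitem[Hommel(1983)]{Hommel83}
Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical Journal} 25, 423--430.

\bibitem[Hommel and Hoffmann(1988)]{Hommel88}
Hommel, G. and Hoffmann, T. (1988). Controlled uncertainty. In \emph{Multiple Hypotheses Testing}, 154--161. Springer.

\bibitem[Lehmann and Romano(2005)]{Lehmann05}
Lehmann, E.~L. and Romano, J.~P. (2005). Generalizations of the familywise error rate. \emph{Annals of Statistics} 33, 1138--1154.

\bibitem[Meskaldji et~al.(2011)]{Meskaldji11}
Meskaldji, D.~E., Thiran, J.-P., and Morgenthaler, S. (2011). A comprehensive error rate for multiple testing. arXiv:1112.4519.

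\bibitem[Romano and Shaikh(2006a)]{Romano06a}
Romano, J.~P. and Shaikh, A.~M. (2006a). On stepdown control of the false discovery proportion. \emph{IMS Lecture Notes--Monograph Series} 49, 33--50.

\bibitem[Romano and Shaikh(2006b)]{Romano06b}
Romano, J.~P. and Shaikh, A.~M. (2006b). Stepup procedures for control of generalizations of the familywise error rate. \emph{Annals of Statistics} 34, 1850--1873.

\bibitem[Tavyrikov et~al.(2026)]{Tavyrikov26}
Tavyrikov, Y., Goeman, J.~J., and de Heide, R. (2026). E-processes in a common filtration: a dependence structure for merging p-values. arXiv:2612.26661.

\bibitem[Vovk et~al.(2022)]{Vovk22}
Vovk, V., Wang, B., and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. \emph{Annals of Statistics} 50, 351--375.

\end{thebibliography}

\end{document}
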